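# Competitive Properties of Coordination Sequences in Convex Analytical Target Cascading

Claude

*Autonomous unpublished manuscript*

**Analytical target cascading allows the subproblems of a design hierarchy to be solved in many sequences. This paper asks how much is lost by not knowing the best sequence for the problem and starting point at hand. Subproblems are convex and solved exactly, consistency penalties are quadratic with fixed weights, and effort is the largest number of solves required of any one element. At equal effort $k$, every fixed cyclic order is proved to obtain at least $3/4-O(k^{-1/2})$ of the objective decrease obtained by the best sequence. As $k\to\infty$, no adaptive or randomized rule that sees only the results of solves can guarantee more than $3/4+1/n$ on a hierarchy with $n$ edges. For $n\ge2$, a periodic sequence attains the limit $3/4$ only if it is equivalent to a cyclic order.**

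## Nomenclature

$a,b$ = interface copies held by the earlier and later ends of the edges in a cyclic order

$D(S)$ = decrease in the objective produced by sequence $S$

$F$ = objective of the relaxed design target problem

$f_j$ = reduced objective of element $j$

$k,m$ = numbers of solves allowed per element

$\ell$ = load of one period of a periodic sequence

$n$ = number of edges in the hierarchy

$r_e,t_e$ = response and target on edge $e$

$z$ = vector of all targets and responses

$\alpha$ = least number of exchanges per period on any edge

$\gamma_W$ = asymptotic guarantee of the sequence with period $W$

$\Delta_k$ = largest decrease attainable with load at most $k$

$\kappa$ = $k+\sqrt{2k-1}$

## I. Introduction

When a product is designed by a hierarchy of teams, each team revises its design in response to the targets and responses it receives. Analytical target cascading (ATC) [1, 2] models a revision as the solution of an optimization subproblem. Revisions are expensive, and a coordinator must decide in what sequence to request them.

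Michelena, Park, and Papalambros [1] describe a family of sequences obtained by repeatedly splitting the hierarchy into upper and lower subforests and nesting the resulting loops. Their Fig. 5 shows five such sequences for four levels. Their Fig. 3 shows a top-down and bottom-up sweep without inner loops. This freedom suggests a question. Suppose that one coordinator knows all of the models and selects the best sequence for the given starting design, while another simply calls on the teams in rotation. If no team may revise more than $k$ times, how much of the first coordinator's improvement does the second obtain? Could a more elaborate rule guarantee more?

Coordination sequences for ATC have been compared numerically [3], and alternatives to nested loops have been developed using multipliers and separable approximations [4, 5]. Related theory exists for block coordinate descent. Varga [6] compared orderings of relaxation sweeps for linear systems under sign assumptions. Convergence rates are available for cyclic and greedy selection [7–9], and lower bounds show that cyclic and symmetric sweeps can be much slower than random selection [10, 11]. Recent work gives the exact worst-case contraction factor of a sweep for composite quadratic problems [12] and compares the decrease in a randomly permuted sweep with that of a regularized joint solve [13]. None of these results determines the loss relative to the best sequence of many solves chosen for the same problem and starting point. That comparison is a competitive analysis in the sense of Sleator and Tarjan [14], and it does not appear to have been considered for ATC.

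The answer is governed by the function

$$
\varphi(s)=\begin{cases}s,&0\le s\le 1/2,\\[2pt] 1-\dfrac1{4s},&s\ge1/2.\end{cases}\tag{1}
$$

Three results are proved for convex subproblems, exact solves, and fixed quadratic penalties. In each, the benchmark is the best sequence that solves every element at most $k$ times.

1) After $m\ge2$ cycles, any cyclic order has obtained at least the fraction $\varphi((m-1)/\kappa)$ of the benchmark decrease. This bound does not depend on the hierarchy, dimensions, weights, or starting point.

2) Consider any rule that sees only the results of actual and trial solves and solves each element at most $m$ times. On every hierarchy with $n$ edges, its guarantee is at most $\varphi(m/k)+1/n+o(1)$ as $k\to\infty$.

3) On every hierarchy with at least two edges, the periodic sequences that attain $\varphi$ asymptotically are exactly those equivalent to cyclic orders. At equal effort their guarantee tends to $3/4$. That of the top-down and bottom-up sweep over three or more levels is asymptotically at most $1/2$.

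Section II formulates the comparison, and Sec. III proves the first result. Section IV constructs problems on which the sequence matters as much as possible. These problems are used in Sec. V to prove the other two results.

## II. Coordination Sequences and the Relaxed Design Target Problem

### A. Assumptions and Definitions

1) The hierarchy is a rooted tree with $n\ge1$ edges. Its nodes are called elements.

2) Each edge $e$ carries two copies of a finite-dimensional vector of responses and linking variables. The parent holds the target $t_e$, and the child holds the response $r_e$. The copies held by element $j$ form the vector $z_j$, and $z=(z_j)$ is called the state.

3) Deviations between copies are penalized by squared Euclidean norms with fixed positive weights. Reference [1] writes these terms without squares; the squared convention is the one used in [4, 15]. The weights are absorbed by scaling both copies.

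4) The function $f_j(z_j)$ is the least local objective of element $j$ over its local design variables, subject to its constraints and response equations. It is $+\infty$ if these cannot be satisfied. In [1], the local objective is the deviation from the product targets at the root and is zero elsewhere. Other local objectives are allowed here.

5) Each $f_j$ is proper, closed, and convex. Smoothness, strong convexity, and attainability of the targets are not assumed.

The relaxed design target problem is then

$$
\min_z\ F(z):=\sum_j f_j(z_j)+\frac12\sum_e\|t_e-r_e\|^2.\tag{2}
$$

An *instance* consists of such a problem and a starting state $z^0$ with $F(z^0)<\infty$.

### B. Cost and Value of a Sequence

A *solve* of element $j$ minimizes $F$ over $z_j$ with the other copies fixed. Because $F$ is strongly convex in $z_j$ with modulus one, the result $z^+$ is unique and satisfies

$$
F(z)-F(z^+)\ge\tfrac12\|z-z^+\|^2.\tag{3}
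$$

A *sequence* $S$ is a finite list of elements to be solved, starting from $z^0$. Its *load* is the largest number of times that any element occurs. The decrease in $F$ that it produces is $D(S)$. The benchmark is

$$
\Delta_k:=\max\{D(S):S\text{ has load at most }k\},\qquad k\ge1.\tag{4}
$$

The maximizing sequence may depend on the entire instance. Level-by-level and nested sequences are included, because solving a level amounts to solving its elements one after another.

### C. Cyclic Orders

A *cyclic order* repeats a fixed permutation of the elements, and one repetition is a *cycle*. Examples are the one-way cascade from the top level to the bottom level and the alternation between even and odd levels.

Given a cyclic order, let $a_e$ be the copy held by the end of $e$ that comes earlier in the permutation, and let $b_e$ be the other copy. With $z=(a,b)$ and $\Phi=\sum_jf_j$,

$$
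F(a,b)=\Phi(a,b)+\tfrac12\|a-b\|^2.\tag{5}
$$

In general, $\Phi$ is not separable in $a$ and $b$.

## III. Guarantee of Cyclic Coordination

A sequence of limited load cannot travel far without decreasing $F$ substantially. A cyclic order, in turn, nearly matches the objective value of any state that is not too far away. The next two lemmas make these statements precise.

### A. Distance Traveled by the Best Sequence

*Lemma 1:* For every instance and cyclic order, there is a state $\bar z=(\bar a,\bar b)$ such that

$$
E:=F(z^0)-F(\bar z)\ge\Delta_k,\qquad \|\bar b-b^0\|^2\le\kappa E.
$$

*Proof:* Let $z'$ be the final state of a sequence attaining $\Delta_k$. The displacement of each element is a sum of at most $k$ steps. The Cauchy–Schwarz inequality and (3) therefore give $\|z'-z^0\|^2\le2k\Delta_k$.

Let $\bar z$ minimize $F$ on the segment from $z^0$ to $z'$. Then $E\ge\Delta_k$ and $\|\bar z-z^0\|^2\le2kE$. Put

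$$
U=\|(\bar a-a^0)+(\bar b-b^0)\|^2,\qquad Q=\|(\bar a-a^0)-(\bar b-b^0)\|^2,
$$

so that $U+Q\le4kE$. By (5), the function $\theta\mapsto F(\bar z+\theta(z^0-\bar z))$ is strongly convex on $[0,1]$ with modulus $Q$. Its minimum is at zero, and so $Q\le2E$. Because $Q(4kE-Q)$ is nondecreasing for $Q\le2kE$,

$$
4\|\bar b-b^0\|^2\le U+Q+2\sqrt{UQ}\le4kE+2\sqrt{2E(4kE-2E)}=4\kappa E.\qquad\square
$$

### B. Progress of a Cyclic Order

The constant $1/4$ in the next lemma is familiar from the sharp bounds for the proximal point method [16] and the proximal gradient method [17]. The even–odd order is an instance of the latter method. The proof below treats an arbitrary cyclic order by adapting an energy used for gradient flows [18].

*Lemma 2:* Let $z^i=(a^i,b^i)$ be the state after $i$ cycles. For every $z=(a,b)$ with $F(z)<\infty$ and every $m\ge2$,

$$
F(z^m)-F(z)\le\frac{\|b^0-b\|^2}{4(m-1)}.\tag{6}
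$$

*Proof:* During cycle $i$, the earlier end of edge $e$ receives $b_e^{i-1}$, and the later end receives $a_e^i$. The optimality conditions of the elements combine to give

$$
(b^{i-1}-a^i,\ a^i-b^i)\in\partial\Phi(a^i,b^i).\tag{7}
$$

Define

$$
u_i=a^{i-1}-a^i,\qquad d_i=b^{i-1}-b^i,\qquad g_i=F(z^i)-F(z).
$$

Write $q=a-b$ and $q^i=a^i-b^i$. Adding the subgradient inequality for (7) to the expansion of $\frac12\|q\|^2$ about $q^i$ yields

$$
F(z)\ge F(z^i)+\langle d_i,b-b^i\rangle+\langle d_i,q-q^i\rangle+\tfrac12\|q-q^i\|^2.
$$

The last two terms sum to at least $-\frac12\|d_i\|^2$. Hence

$$
2g_i\le2\langle d_i,b^i-b\rangle+\|d_i\|^2=\|b^{i-1}-b\|^2-\|b^i-b\|^2.\tag{8}
$$

Summing (3) over one cycle gives

$$
2(g_{i-1}-g_i)\ge\|u_i\|^2+\|d_i\|^2.\tag{9}
$$

For $i\ge2$, monotonicity of $\partial\Phi$ applied to (7) in consecutive cycles gives

$$
\langle d_{i-1}-u_i,u_i\rangle+\langle u_i-d_i,d_i\rangle\ge0.
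$$

Twice the left side equals $\|d_{i-1}\|^2-\|d_i\|^2-\|d_{i-1}-u_i\|^2-\|u_i-d_i\|^2$. Thus

$$
\|d_i\|^2+\|u_i-d_i\|^2\le\|d_{i-1}\|^2.\tag{10}
$$

For $i\ge1$, consider the energy

$$
V_i=\|b^i-b\|^2+2i\,g_i+(i-1)(i-2)\|d_i\|^2.
$$

Inequality (8) gives $V_1\le\|b^0-b\|^2$. For $i\ge2$, combine (8), (9), and (10) with the nonnegative multipliers $1$, $i-1$, and $(i-2)(i-3)$ to obtain

$$
V_i-V_{i-1}\le(i-3)\|d_i\|^2-(i-1)\|u_i\|^2-(i-2)(i-3)\|u_i-d_i\|^2.
$$

The right side is plainly nonpositive for $i=2,3$. It is also nonpositive for $i\ge4$, because Young's inequality gives

$$
(i-3)\|d_i\|^2\le(i-2)\|u_i\|^2+(i-2)(i-3)\|u_i-d_i\|^2.
$$

Therefore $V_m\le\|b^0-b\|^2$. Completing a square and using (8) once more,

$$
\begin{aligned}
V_m&=\|b^m-b-(m-2)d_m\|^2+(m-2)\left(2\langle d_m,b^m-b\rangle+\|d_m\|^2\right)+2m\,g_m\\
&\ge4(m-1)g_m.\qquad\square
\end{aligned}
$$

### C. Comparison with the Best Sequence

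For $s>0$, the function in (1) has the two representations

$$
\varphi(s)=\max_{0\le\theta\le1}\left(\theta-\frac{\theta^2}{4s}\right)=\min_{0\le\sigma\le1}\left(1-\sigma+s\sigma^2\right).\tag{11}
$$

The first is used here and the second in Sec. V.

*Theorem 1:* Under the assumptions of Sec. II, for every instance, every cyclic order, and all $k\ge1$ and $m\ge2$,

$$
F(z^0)-F(z^m)\ge\varphi\!\left(\frac{m-1}{k+\sqrt{2k-1}}\right)\Delta_k.\tag{12}
$$

*Proof:* Take $\bar z$ and $E$ from Lemma 1, and apply Lemma 2 to $z=z^0+\theta(\bar z-z^0)$ with $0\le\theta\le1$. By convexity, $F(z)\le F(z^0)-\theta E$. Hence

$$
F(z^0)-F(z^m)\ge\left(\theta-\frac{\theta^2\kappa}{4(m-1)}\right)E.
$$

Maximize over $\theta$ and use $E\ge\Delta_k$. $\square$

For $m=k$, the factor in (12) exceeds $0.60$ at $k=10$, exceeds $0.71$ at $k=100$, and equals $3/4-O(k^{-1/2})$ for large $k$.

*Remark:* The tree structure has not been used, so Theorem 1 holds for any graph of pairwise interfaces. It also covers augmented Lagrangian inner loops with fixed multipliers, because linear terms can be absorbed in the $f_j$.

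*Remark:* Suppose that each solve takes unit time and that only nonadjacent elements may work concurrently. If an element is solved in two consecutive time units, the second solve changes nothing. A schedule of duration $2k$ therefore achieves at most $\Delta_k$, whereas the even–odd order completes $m$ cycles in time $2m$. For that order, (12) is also a comparison of elapsed times.

## IV. Design Target Problems with a Hidden Edge

In the problems below, activity on any edge initially reduces the deviation from the product target, but only one edge can complete the reduction. Activity on the other edges weakens the targets subsequently sent to that edge. Hiding a direction in a maximum of affine functions is a classical device for lower bounds [19].

### A. Formulation

Fix the hierarchy, an edge $e_*$, and numbers $\sigma\in[0,1]$ and $M\ge1$. Put $c_{e_*}=1$ and $c_e=M$ for $e\ne e_*$, and set

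$$
L=\lceil k^{1/3}\rceil,\qquad w=L^{-2},\qquad C=\frac{n^2M^2}{w},\qquad \eta=C+nM^2\lceil k/L\rceil+1.
$$

Both $C$ and $\eta$ are $O(k^{2/3})$. Throughout this section, implied constants depend only on $n$ and $M$.

For each edge $e$, let $j_0,\ldots,j_p$ be the path from the root to the child end of $e$. Give $j_i$ a scalar variable $x_{e,i}$. These variables form the *chain* of $e$. Link $i$ of the chain contributes the penalty

$$
\frac{\omega_i}{2}(x_{e,i-1}-x_{e,i})^2,\qquad \omega_i=w\ \ (i<p),\qquad\omega_p=1.
$$

Thus $x_{e,p}$ is a free design variable whose value is relayed to the root through identity response models. In the scaling of (2), the two copies on link $i$ are $\sqrt{\omega_i}\,x_{e,i-1}$ and $\sqrt{\omega_i}\,x_{e,i}$.

Write $X_e=x_{e,0}$ and $Y_e=x_{e,p}$, and abbreviate the subscript $e_*$ to $*$. Only the root has a local objective, namely

$$
h(X)=\max\{A(X),\ \sigma(k-X_*),\ 0\},\qquad A(X)=k+\eta-\sum_ec_eX_e.\tag{13}
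$$

This is the least deviation $|R|$ of a response from the target zero under the linear constraints $R\ge A(X)$ and $R\ge\sigma(k-X_*)$. The assumptions of Sec. II hold. The target is attainable, since setting every $x_{e,i}=k+\eta$ gives $F=0$.

The *tension* of link $i$ is $\tau_i=\omega_i(x_{e,i-1}-x_{e,i})$. The starting state is specified on each chain by

$$
Y_e=0,\qquad\tau_p=0,\qquad\tau_i=c_e\quad(i<p).
$$

### B. Effect of a Solve

The optimality conditions give the following rules on the chain of $e$.

1) A solve of the root sets $\tau_1$ equal to minus the $e$ component of a subgradient of $h$ at the new $X$. This value lies in $[0,c_e]$.

2) A solve of $j_i$, $0<i<p$, replaces both $\tau_i$ and $\tau_{i+1}$ by their average with weights $1/\omega_i$ and $1/\omega_{i+1}$.

3) A solve of $j_p$ increases $Y_e$ by $\tau_p$ and then sets $\tau_p=0$.

Consequently, all tensions on this chain stay in $[0,c_e]$, and $Y_e$ never decreases.

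An *exchange* on $e$ is a solve of its child end such that the most recent earlier solve of either end was a solve of the parent. The variable $Y_e$ changes only at exchanges on $e$, and by at most $c_e$ each time.

Define $\hat X_e=x_{e,1}+c_e/\omega_1$. This would be the result of a root solve if $h$ were replaced by $A$. There are $n$ chains with at most $n$ links each. In every reachable state, the total penalty is therefore at most $C/2$, and

$$
Z\ge Y,\qquad\sum_ec_e(Z_e-Y_e)\le C\qquad\text{for }Z=X\text{ and }Z=\hat X.\tag{14}
$$

Let

$$
G(X)=\max\{\sigma(k-X_*),0\}-A(X),
$$

so that $h=A+\max\{G,0\}$. Whenever $Z\ge Z'$ componentwise,

$$
(1-\sigma)(Z_*-Z'_*)\le G(Z)-G(Z')\le\sum_ec_e(Z_e-Z'_e).\tag{15}
$$

Call a state *concealed* if $G(\hat X)<0$, and *exposed* otherwise. In a concealed state, $h=A$ near $\hat X$. A root solve then returns $\hat X$ and sets $\tau_1=c_e$ on every chain.

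At the start, $G(Y)\le-\eta<-C$. By (14) and (15), the starting state is concealed and satisfies $G(X)<0$. Hence

$$
k+\eta-C\le F(z^0)\le k+\eta+C/2.\tag{16}
$$

### C. A Nested Sequence for the Hidden Edge

*Lemma 3:* For these instances, $\Delta_k\ge k-O(k^{2/3})$.

*Proof:* Let $j_0,\ldots,j_p$ be the path for $e_*$. A *pass* solves $j_0,\ldots,j_{p-2}$ once each and then solves the pair $j_{p-1},j_p$ a total of $L$ times. The first part is empty if $p=1$. Repeat passes, stopping as soon as the pair has been solved $k$ times. The load is $k$.

There are $k$ exchanges on $e_*$ and at most $\lceil k/L\rceil$ on any other edge. Throughout the sequence, therefore, $Y_*\le k$ and

$$
G(Y)=-(1-\sigma)(k-Y_*)-\eta+M\sum_{e\ne e_*}Y_e\le-C-1.
$$

By (14) and (15), every state is concealed and has $h(X)=A(X)$.

If $p=1$, each pair increases $Y_*$ by one. If $p\ge2$, let $\rho_i=1-\tau_i$ for $i<p$ on the chain of $e_*$. We show by induction that $\rho_i\le iLw$ at the beginning of each pass. Initially all $\rho_i$ vanish.

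The root solve sets $\rho_1=0$. For $1\le i\le p-2$, the solve of $j_i$ averages $\rho_i\le(i-1)Lw$ and $\rho_{i+1}\le(i+1)Lw$, leaving both at most $iLw$. The inner loop therefore begins with $\rho_{p-1}\le(p-2)Lw$.

Each pair starts with $\tau_p=0$. It replaces $\tau_{p-1}$ by $\tau_{p-1}/(1+w)$ and increases $Y_*$ by this new value. It thus increases $\rho_{p-1}$ by at most $w$, so that $\rho_{p-1}\le(p-1)Lw$ throughout the inner loop. This completes the induction.

In either case, each pair increases $Y_*$ by at least $1-nLw=1-n/L$. The final objective is at most $k+\eta-Y_*+C/2$. By (16), the decrease is at least $k(1-n/L)-3C/2$. $\square$

### D. Progress After Exposure

*Lemma 4:* Let $S$ have at most $N$ exchanges on $e_*$. Let $Y^\circ$ be the value of $Y_*$ in the first exposed state, or in the final state if none is exposed. Then

$$
D(S)\le(1-\sigma)k+\sigma^2N+Y^\circ+O(k^{2/3}).\tag{17}
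$$

*Proof:* We first show that the final value of $Y_*$ satisfies

$$
Y_*\le Y^\circ+\sigma N+2C+1.\tag{18}
$$

This is immediate if no state is exposed. Otherwise, (14) and (15) give $G(Y)\ge-C$ in the first exposed state. Because $G(Y)$ never decreases, the remaining solves fall into two consecutive phases, either of which may be empty.

The first phase consists of the solves applied while $G(Y)\le0$. An increment $\delta\in[0,1]$ in $Y_*$ satisfies $\delta\le\sigma+(1-\sigma)\delta$. By (15), it raises $G(Y)$ by at least $(1-\sigma)\delta$. The quantities $(1-\sigma)\delta$ sum to at most $C$ before the last solve of the phase, and to at most $C+1$ over the whole phase.

In the second phase, $G(X)\ge G(Y)>0$ in every state, so the piece $A$ is inactive. Each root solve now sets $\tau_1\le\sigma$ on the chain of $e_*$. On this chain, consider

$$
\Psi=\sum_{i=1}^p\frac{\max\{\tau_i-\sigma,0\}}{\omega_i},\qquad0\le\Psi\le C.
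$$

Root solves do not increase $\Psi$. Neither do intermediate solves, by rule 2 and convexity. A solve that increases $Y_*$ by $\delta$ decreases $\Psi$ by $\max\{\delta-\sigma,0\}$. The total excess of the increments over $\sigma$ in this phase is therefore at most $C$.

There are at most $N$ nonzero increments in the two phases together, and (18) follows. The final objective is at least

$$
\sigma(k-X_*)\ge\sigma(k-Y_*-C)\ge\sigma k-\sigma^2N-Y^\circ-3C-1.
$$

Subtracting this from the upper bound in (16) proves (17). $\square$

## V. Optimality of Cyclic Coordination

### A. Adaptive and Randomized Rules

A *coordination rule* knows the hierarchy, the weights, $k$, and $m$. In each state, it observes that state and its objective value. It also observes, at no cost, the state and objective value that would result from solving each element. Using all past observations and a random seed, it either selects an element or stops. It has no other access to the element models.

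This definition includes random selection, inner loops stopped by tolerances on the observed quantities, and greedy selection of the largest step or largest improvement. A rule has load at most $m$ if every sequence it produces does.

*Theorem 2:* Fix a hierarchy with $n$ edges. For all sufficiently large $k$, every $m\ge1$, and every coordination rule of load at most $m$, there is an instance with $\Delta_k>0$ on which the sequence $S$ produced by the rule satisfies

$$
\frac{\mathbb E\,D(S)}{\Delta_k}\le\varphi\!\left(\frac mk\right)+\frac1n+O(k^{-1/3}).\tag{19}
$$

The threshold for $k$ and the implied constant depend only on $n$. The instance has linear constraints and an attainable target.

*Proof:* Take $M=1$, and choose $\sigma$ to attain the minimum in (11) for $s=m/k$. The $n$ choices of $e_*$ give $n$ instances with the same weights and starting state. Introduce also the reference instance with $\sigma=0$. Its root objective is $\max\{A,0\}$, which does not depend on $e_*$.

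Fix the random seed, and run the rule on the reference instance. Let $\bar Y$ be the value of $Y$ in its first exposed state, or in its final state if none is exposed. In a concealed reference state, $\sum_eY_e\le\sum_e\hat X_e<k+\eta$. A solve changes at most one $Y_e$, by at most one. Hence

$$
\sum_e\bar Y_e\le k+\eta+1.\tag{20}
$$

Now run the rule with the same seed on the instance with hidden edge $e_*$. A state concealed for this instance is also concealed for the reference instance. As long as all states have been concealed, every root vector observed, including the trial results, is either the starting vector or the vector $\hat X$ of a concealed state. Both root objectives equal $A$ at all of these vectors. The nonroot subproblems are identical in the two instances.

By induction, the two runs therefore coincide up to and including the first state exposed for $e_*$, or until both stop. Since $Y_*$ never decreases, $Y^\circ\le\bar Y_{e_*}$.

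Apply Lemma 4 with $N=m$, and average over $e_*$ and the seed. By (11) and (20), the average decrease is at most

$$
k\,\varphi(m/k)+k/n+O(k^{2/3}).
$$

For at least one $e_*$, the expected decrease obeys the same bound. Division by the bound in Lemma 3 gives (19). $\square$

Theorems 1 and 2 identify $\varphi(m/k)$ as the best possible guarantee when $k\to\infty$ with $m/k$ fixed and then $n\to\infty$. The shape of the hierarchy has no effect on this limit.

### B. Periodic Sequences

For periodic sequences, the term $1/n$ can be removed, and all optimal sequences can be identified.

Let $W$ be a list of length $P$ and load $\ell$ that contains every element. For an edge $e$, delete from $W$ all elements except the two ends of $e$, and read the remainder cyclically. Let $\alpha_e$ be the number of times that the parent is immediately followed by the child. Put $\alpha=\min_e\alpha_e$, so that $1\le\alpha\le\ell$.

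For $s>0$, let $S_k$ be the longest initial segment of $WW\cdots$ with load at most $sk$. Define

$$
\gamma_W(s)=\limsup_{k\to\infty}\ \inf\frac{D(S_k)}{\Delta_k},
$$

where the infimum is over all instances on the given hierarchy with $\Delta_k>0$.

*Theorem 3:* On every hierarchy with $n\ge2$ and for every $s>0$,

$$
\gamma_W(s)\le\varphi(\alpha s/\ell).\tag{21}
$$

Moreover, $\gamma_W(s)=\varphi(s)$ if and only if $\alpha=\ell$. In that case, each period has exactly the same effect as $\ell$ cycles of a cyclic order.

*Proof:* Choose $e_*$ with $\alpha_{e_*}=\alpha$, choose $\sigma$ to attain the minimum in (11) at $\alpha s/\ell$, and fix $M\ge1$. The sequence $S_k$ has at most $\alpha(sk/\ell+1)$ exchanges on $e_*$.

Take an edge $e\ne e_*$, and consider a complete period in which every solve is applied to a concealed state. On the chain of $e$, the tension $\tau_1$ equals $M$ at some time in this period. Each equality $\tau_i=\tau_{i+1}$ holds at some time, and $\tau_p=0$ at some time. By telescoping, the total variation of these tensions during the period is at least $M$.

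A solve changes at most two of these tensions. Since $\omega_i\le1$, each change is at most the length of the step in the scaled variables $z$. The step lengths in the period thus sum to at least $M/2$. By (3) and the Cauchy–Schwarz inequality, the period decreases $F$ by at least $M^2/(8P)$.

Since $F\ge0$, there are at most $8PF(z^0)/M^2$ such periods. Therefore

$$
Y^\circ\le\ell\left(\frac{8PF(z^0)}{M^2}+1\right).
$$

Lemmas 3 and 4, together with (16), now give

$$
\gamma_W(s)\le\varphi(\alpha s/\ell)+\frac{8P\ell}{M^2}.
$$

Letting $M\to\infty$ proves (21). Because $\varphi$ is strictly increasing, $\alpha<\ell$ implies $\gamma_W(s)<\varphi(s)$.

Suppose that $\alpha=\ell$. The two ends of every edge then occur $\ell$ times each and alternate. Order the elements by their first occurrences in $W$. The $i$th solve of an element receives the $i$th result of each earlier neighbor and the $(i-1)$th result of each later neighbor. These are its inputs in the corresponding cyclic order, so the results coincide by induction.

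Thus $S_k$ decreases $F$ at least as much as $\ell\lfloor sk/\ell\rfloor$ cycles do. Theorem 1 gives $\gamma_W(s)\ge\varphi(s)$. $\square$

Every cyclic order has $\alpha=\ell=1$. Theorem 1 is therefore asymptotically sharp for each cyclic order on each hierarchy with at least three elements.

In particular, let $0<\varepsilon\le1/2$. Any $m\ge1+\kappa/(4\varepsilon)$ secures the fraction $1-\varepsilon$ of $\Delta_k$, and the coefficient $1/(4\varepsilon)$ cannot be reduced as $k\to\infty$. No fixed multiple of the load guarantees the whole of $\Delta_k$.

### C. Sweeps and Nested Loops

For a hierarchy with levels $0,\ldots,H$, where $H\ge2$, the top-down and bottom-up sweep has the period

$$
0,1,\ldots,H,H-1,\ldots,1.
$$

Here $\ell=2$ and $\alpha=1$. Its guarantee is at most $\varphi(s/2)$, which equals $1/2$ at equal load.

Next consider a nested sequence of the kind described in [1], with fixed numbers of inner iterations. One period treats the upper subforest and then the lower subforest, so an edge across the outermost cut has $\alpha_e=1$. If some inner loop is repeated $\nu\ge2$ times, then $\ell\ge\nu$. The guarantee is at most $\varphi(s/\nu)$, which equals $1/\nu$ at equal load.

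An inner loop can nevertheless be valuable on a particular problem. The sequence in Lemma 3 uses one to obtain, asymptotically, the largest advantage that Theorem 1 permits. It does so by placing the loop on the right edge.

## VI. Conclusions

For convex ATC with exact solves and fixed quadratic penalties, any fixed rotation of the elements asymptotically secures three quarters of the improvement available to a fully informed coordinator with the same load. On large hierarchies, adapting to observed results or randomizing cannot raise this guarantee appreciably. Among periodic sequences on three or more elements, it is attained only by those equivalent to a fixed rotation.

These are worst-case statements about the number of solves per element, and they do not rank sequences by total number of solves. The exact guarantees of sweeps and nested loops remain undetermined, as does the gap of $1/n$ for adaptive rules on a fixed hierarchy.

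## References

[1] Michelena, N., Park, H., and Papalambros, P. Y., "Convergence Properties of Analytical Target Cascading," *AIAA Journal*, Vol. 41, No. 5, 2003, pp. 897–905.

[2] Kim, H. M., Michelena, N. F., Papalambros, P. Y., and Jiang, T., "Target Cascading in Optimal System Design," *Journal of Mechanical Design*, Vol. 125, No. 3, 2003, pp. 474–480.

[3] Tzevelekos, N., Kokkolaras, M., Papalambros, P. Y., Hulshof, M. F., Etman, L. F. P., and Rooda, J. E., "An Empirical Local Convergence Study of Alternative Coordination Schemes in Analytical Target Cascading," *5th World Congress of Structural and Multidisciplinary Optimization*, 2003.

[4] Tosserams, S., Etman, L. F. P., Papalambros, P. Y., and Rooda, J. E., "An Augmented Lagrangian Relaxation for Analytical Target Cascading Using the Alternating Direction Method of Multipliers," *Structural and Multidisciplinary Optimization*, Vol. 31, 2006, pp. 176–189.

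[5] Li, Y., Lu, Z., and Michalek, J. J., "Diagonal Quadratic Approximation for Parallelization of Analytical Target Cascading," *Journal of Mechanical Design*, Vol. 130, No. 5, 2008, Paper 051402.

[6] Varga, R. S., "Orderings of the Successive Overrelaxation Scheme," *Pacific Journal of Mathematics*, Vol. 9, 1959, pp. 925–939.

[7] Beck, A., and Tetruashvili, L., "On the Convergence of Block Coordinate Descent Type Methods," *SIAM Journal on Optimization*, Vol. 23, No. 4, 2013, pp. 2037–2060.

[8] Hong, M., Wang, X., Razaviyayn, M., and Luo, Z.-Q., "Iteration Complexity Analysis of Block Coordinate Descent Methods," *Mathematical Programming*, Vol. 163, 2017, pp. 85–114.

[9] Kamri, Y., Glineur, F., Hendrickx, J. M., and Necoara, I., "On the Worst-Case Analysis of Cyclic Block Coordinate Descent Type Algorithms," arXiv:2507.16675, 2025.

[10] Sun, R., and Ye, Y., "Worst-Case Complexity of Cyclic Coordinate Descent: $O(n^2)$ Gap with Randomized Version," *Mathematical Programming*, Vol. 185, 2021, pp. 487–520.

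[11] Xiao, P., Xiao, Z., and Sun, R., "Understanding Limitation of Two Symmetrized Orders by Worst-Case Complexity," arXiv:1910.04366, 2019.

[12] Park, J., "A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization," arXiv:2612.49630.

[13] "Tight Complexity of Randomly Permuted Coordinate Descent," arXiv:2612.09654, 2026.

[14] Sleator, D. D., and Tarjan, R. E., "Amortized Efficiency of List Update and Paging Rules," *Communications of the ACM*, Vol. 28, No. 2, 1985, pp. 202–208.

[15] Michalek, J. J., and Papalambros, P. Y., "Weights, Norms, and Notation in Analytical Target Cascading," *Journal of Mechanical Design*, Vol. 127, No. 3, 2005, pp. 499–501.

[16] Taylor, A. B., Hendrickx, J. M., and Glineur, F., "Exact Worst-Case Performance of First-Order Methods for Composite Convex Optimization," *SIAM Journal on Optimization*, Vol. 27, No. 3, 2017, pp. 1283–1313.

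[17] Teboulle, M., and Vaisbourd, Y., "An Elementary Approach to Tight Worst Case Complexity Analysis of Gradient Based Methods," *Mathematical Programming*, Vol. 201, 2023, pp. 63–96.

[18] Ambrosio, L., Gigli, N., and Savaré, G., *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel, 2008.

[19] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
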